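# One More Iteration Removes Overfitting in Wide Deep Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium network (DEQ) is trained with a fixed number $N$ of solver iterations and can be run with another number $M$ at inference. For affine overparametrized models, Ramzi et al. (2023) proved that $M\neq N$ cannot lower the training loss, and they recommended $M=N$. We analyze the test risk of nonlinear DEQs. The networks are wide ReLU DEQs in the kernel regime, with all weights trained to zero loss by unrolling or by implicit differentiation at the truncated iterate. We prove that changing the iteration count applies an explicit low-pass filter to the learned function. With noiseless labels, this makes $M=N$ asymptotically the best choice. With noisy labels, the recommendation is reversed. The network is inconsistent at $M=N$, whatever $N$ is. For a suitable $N$, logarithmic in the sample size, the same weights attain the minimax rate up to logarithms when run for longer. One extra iteration suffices after unrolling, and doubling the count suffices after implicit differentiation. We also find the sharp threshold on $N$ beyond which extra iterations have no effect.

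## 1 Introduction

The hidden state of a DEQ (Bai et al., 2019) is a solution of $z=g(z,x,\theta)$. Training replaces this solution by the $N$-th iterate of a solver. Once the weights are fixed, the user can run $M=N+\Delta N$ iterations instead. This freedom is often presented as an advantage of implicit models (Gilton et al., 2021).

Ramzi et al. (2023) examined whether it helps. When $g$ is affine and the model is overparametrized, they showed that the change $D(N,\Delta N)$ in training loss is nonnegative. They named this *inner iterations overfitting* (I2O). They also showed that, in this setting, training by the implicit function theorem (IFT) and training by unrolling have the same solutions.

Their analysis leaves two gaps. It does not cover nonlinear DEQs, which they single out as an open challenge. It also uses the training loss as a proxy for the test loss. For a network that fits its data exactly, $D\ge0$ holds automatically and says nothing about new inputs.

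> **Question.** A nonlinear DEQ has been trained to zero loss with $N$ inner iterations. What is its test risk with $M$ iterations?

We answer this for wide ReLU DEQs and nonparametric regression on the sphere $\mathbb S^d$, with $n$ samples. Our contributions are the following.

- **A description of what test-time iterations do.** Training reaches zero loss for every $N\ge1$, even with the IFT update, which is not a gradient. The predictor at $M$ is a filtered version of the predictor at $N$. The cutoff frequency grows exponentially with $\min(M,N)$ (Proposition 1 and Theorem 2).
- **A reversal of I2O for the test risk.** With label noise, the excess risk at $M=N$ is bounded below by a constant. At other iteration counts it can be as small as the minimax rate, up to logarithms (Theorem 1 and Corollary 1). The benefit disappears at a sharp threshold (Corollary 2). Without noise, I2O does carry over to the test risk (Corollary 3).
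- **A separation between IFT and unrolling.** After unrolled training, the memorized noise is erased by a single extra iteration. After IFT training, it decays geometrically in $\Delta N$, by a factor that we compute exactly (Theorem 3).

## 2 Background on Implicit Deep Learning

**DEQs.** Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. We write $\bar x=(x,1)/\sqrt2$, so that the input weights include a bias. Fix a gain $\rho\in(0,1)$ and let $\varphi(u)=\sqrt2\max(u,0)$, with $\varphi'(0)=0$. The network of width $m$ with parameters $\theta=(a,W,U)$ is

$$
z_0=0,\qquad z_{t+1}=g(z_t,x,\theta)=\sqrt{\rho/m}\,W\varphi(z_t)+\sqrt{1-\rho}\,U\bar x,\qquad o_M(x;\theta)=o(z_M,\theta)=\frac{a^\top\varphi(z_M)}{\sqrt m}.
$$

**Hypergradients.** Training needs a direction $P(x;\theta)$ that stands for the gradient of the output. *Unrolling* takes $P=\nabla_\theta o_N$, computed by backpropagation. The *IFT rule* with $J$ backward iterations takes

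$$
P=\nabla_\theta o+(\partial_\theta g)^\top\sum_{j=0}^{J}\big((\partial_zg)^\top\big)^j\,\nabla_z o ,
$$

with all partial derivatives evaluated at $z_N$. For $J=\infty$, this is the practical implicit gradient studied by Ramzi et al. (2023). Finite $J$ gives a truncated backward solve (Geng et al., 2021), and $J=0$ gives a Jacobian-free rule (Fung et al., 2022).

**Wide networks and noisy labels.** With this scaling, training a wide network amounts to kernel regression (Jacot et al., 2018; Chizat et al., 2019). In fixed dimension, interpolating noisy labels with Sobolev-type kernels is inconsistent, and this includes the usual ReLU tangent kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Standard remedies change the training procedure or the architecture. Here only the number of iterations at inference changes. Appendix E discusses further related work.

## 3 Theory of nonlinear implicit deep learning

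We begin with the intuition. Neighboring training inputs are about $n^{-1/d}$ apart. To give them different noisy labels, the network relies on neurons whose pre-activation is within about $n^{-1/d}$ of zero. One more iteration moves the pre-activations by about $\rho^{N/2}$. If this is much larger than $n^{-1/d}$, the gates of those neurons are reshuffled and the stored noise is lost. The slowly varying part of the predictor does not depend on these few gates, so it survives.

**Assumption 1 (Network and training).** The entries of $\theta_0$ are independent standard Gaussians. To start from the zero function, we use the usual mirrored initialization. The model is
$$F_M(x;\theta)=\big(o_M(x;\theta^+)-o_M(x;\theta^-)\big)/\sqrt2,$$
both copies start at $\theta_0$, and $P(x;\theta)=(P(x;\theta^+),-P(x;\theta^-))/\sqrt2$. All weights are updated by
$$
\theta\leftarrow\theta-\eta\sum_{i=1}^n\big(F_N(x_i;\theta)-y_i\big)P(x_i;\theta),\qquad 0<\eta\le\frac{1-\rho}{2n}.
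$$
We take $1\le N<\infty$ and $M\ge1$. The values $J=\infty$ and $M=\infty$ are allowed when $\rho<1/8$, where $g$ is a contraction with high probability. Otherwise $\rho\in(0,1)$ is arbitrary.

**Assumption 2 (Data).** The inputs $x_1,\dots,x_n$, $n\ge3$, are i.i.d. Their density $p$ with respect to the uniform probability measure satisfies $\Lambda^{-1}\le p\le\Lambda$. The labels are $y_i=f^\star(x_i)+\xi_i$. The $\xi_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. We have $\|f^\star\|_\infty\le1$, and for some $\beta\in(0,2]$ there are polynomials $Q_k$ of degree at most $k$ with
$$\|f^\star-Q_k\|_\infty\le(k+1)^{-\beta}\qquad(k\ge0).$$

By Jackson's theorem on the sphere, this class of targets contains a ball of the Hölder space $C^\beta$ (Dai and Xu, 2013).

We write $\|\cdot\|$ for the $L^2$ norm under the uniform measure and $\|\cdot\|_p$ for the $L^2$ norm under $p$. Positive constants $c,C$ depend only on $d,\rho,\Lambda,\beta$ and may change from line to line. They do not depend on $n,N,M,J$ or $\sigma$.

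**Proposition 1 (Convergence of training).** *Fix a data set with distinct inputs, a training rule and $N$. With probability tending to one as $m\to\infty$, the updates converge to a parameter $\hat\theta$ with $F_N(x_i;\hat\theta)=y_i$ for all $i$. For each $M$, we have $\|F_M(\cdot;\hat\theta)-f_M\|\to0$ in probability, where*
$$
f_M(x)=K_M(x,X)\,K_N(X,X)^{-1}y, \tag{1}
$$
*$X$ is the set of inputs, and $K_M$ is the kernel (5) of Appendix A.*

The training loss at $M=N$ is zero, so $D(N,\Delta N)\ge0$, as in the affine theory. We study the excess test risk, averaged over the training set:
$$
R_n(N,M)=\mathbb E\,\|f_M-f^\star\|_p^2 .
$$

**Main result and corollaries.** Put $L=\min(M,N)$ and $\varepsilon_n=n^{-2\beta/d}+n^{-1}$. For $M\ne N$, define
$$
\bar\gamma=\begin{cases}\Delta N\,\rho^{\Delta N}&\text{for the IFT rule, if $M<\infty$ and }1\le\Delta N\le J+1,\\ 0&\text{otherwise.}\end{cases}
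$$

> **Theorem 1 (Test risk at every iteration count).** *Under Assumptions 1 and 2, the following hold for each training rule.*
>
> *(a) At the training count,*
> $$c\,\sigma^2\le R_n(N,N)\le C(\log n)^3(\sigma^2+\varepsilon_n).$$
> *(b) For every $M\neq N$,*
> $$R_n(N,M)\le CL^5\rho^{\beta L}+C(\log n)^3\Big[\sigma^2\Big(\frac{\rho^{-dL/2}}{n}+\bar\gamma^2\Big)+\varepsilon_n\Big].$$
> *(c) For every $M$,*
> $$\mathbb E\|f_M-f_N\|^2\le C(1+\sigma^2)(\log n)^2\,L^2\rho^{L}\,n^{2/d}.$$

The proof is in Appendix D. Part (b) has the form of a bias–variance bound for a smoother of bandwidth $\rho^{L/2}$, although training uses no regularization.

Say that $M$ is *separated* from $N$ if $M\neq N$ in the case of unrolling, and if $M<N$ or $M\ge2N$ in the case of IFT. Then $\bar\gamma\le CL\rho^L$. Define the critical count
$$
L_n=\frac{2\log n}{d\log(1/\rho)},\qquad\text{so that}\quad\rho^{L_n/2}=n^{-1/d}.
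$$

**Corollary 1 (From inconsistent to minimax).** *If $M$ is separated from $N$ and $L=\lceil dL_n/(2\beta+d)\rceil$, then*
$$
R_n(N,N)\ge c\sigma^2,\qquad R_n(N,M)\le C(1+\sigma^2)(\log n)^5\,n^{-2\beta/(2\beta+d)}.
$$

*Proof.* Here $L\le C\log n$. Both $\rho^{\beta L}$ and $\rho^{-dL/2}/n$ are of order $n^{-2\beta/(2\beta+d)}$, and $\varepsilon_n$ is at most of that order. Also $\bar\gamma^2\le CL^2\rho^{\beta L}$, since $\beta\le2$. Apply parts (a) and (b). ∎

No estimator improves on the rate $n^{-2\beta/(2\beta+d)}$ over a Hölder ball with Gaussian noise (Stone, 1982).

The corollary has two uses. One can train with $N=L$ and test with more iterations: $N+1$ after unrolling, $2N$ after IFT training, or the exact equilibrium when $\rho<1/8$. One can also train once with any $N>L_n+1$ and test with $M=L$. In that case, a single set of interpolating weights contains a nearly minimax predictor for every $\beta\in(0,2]$.

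**Corollary 2 (Sharp threshold).** *Fix $\sigma>0$. Let $n\to\infty$, with $M$ separated from $N$ and $L/L_n\to\zeta\in(0,\infty)$.*

- *If $\zeta<1$, then $R_n(N,M)\to0$.*
- *If $\zeta>1$, then $R_n(N,M)-R_n(N,N)\to0$, so both predictors are inconsistent.*

*Proof.* If $\zeta<1$, every term in (b) decays as a power of $n$. If $\zeta>1$, so does the bound in (c), while $R_n(N,N)$ grows at most polylogarithmically by (a). The triangle inequality in $L^2$ concludes. ∎

The second case gives a plateau in $M$, like those observed by Ramzi et al. (2023). We do not claim that their networks are in the kernel regime.

**The filter.** The kernels $K_M$ are rotation invariant. Let $\lambda_k[K_M]$ be the eigenvalue of $K_M$ on the spherical harmonics of degree $k$. Let $T$ be the operator that multiplies these harmonics by
$$\tau_k=\lambda_k[K_M]/\lambda_k[K_N].$$

**Theorem 2 (Changing the iteration count is a low-pass filter).** *We have*
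$$c(k+1)^{-d-1}\le\lambda_k[K_N]\le C(k+1)^{-d-1}.$$
*For $M\neq N$ and every data set with distinct inputs, $f_M=Tf_N$, and*
$$
|1-\tau_k|\le CL^2\rho^L(k+1)^2,\qquad 0\le\tau_k\le C\big(\bar\gamma+e^{-ck\rho^{L/2}}\big). \tag{2}
$$

The proof is in Appendix B. A filter is useful only if the fitted noise lies mostly at high frequencies. This is delicate for random inputs, which contain very close pairs with conflicting labels. Lemma C.2 shows that the noise has variance at most $C\sigma^2(\log n)^3/n$ in every fixed direction of $L^2$.

## 4 Robustness of IFT and unrolling at a fixed budget

We now keep $N$ and $M$ fixed and let the sample size grow.

**Theorem 3 (Fraction of the noise that survives).** *Fix $M\ne N$, the training rule and the data distribution. The limit $\gamma=\lim_k\tau_k$ exists, and as $n\to\infty$,*
$$
R_n(N,M)=\|(I-T)f^\star\|_p^2+\big(\gamma^2+o(1)\big)R_n(N,N)+o(1). \tag{3}
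$$
*For the IFT rule with $M<\infty$ and $1\le\Delta N\le J$, the factor $\gamma$ is given by (10) and satisfies*
$$(1-\rho)^2(\rho/2)^{\Delta N}\le\gamma\le\rho^{\Delta N}.$$
*In all other cases, including unrolling, $\gamma=0$.*

The equivalence of the two rules in the affine case therefore does not extend to ReLU networks. Extra iterations preserve a positive fraction of the finest details of an IFT-trained predictor, and none of those of an unrolled one. In this limited sense IFT is more stable, as Gilton et al. (2021) suggested. When those details are noise, the stability delays the gain.

**Corollary 3 (When to test as one trains).** *Fix $M\neq N$.*

1. *If $\sigma=0$ and $f^\star$ is not a polynomial, then $R_n(N,N)\to0$, while $R_n(N,M)$ has a positive limit.*
2. *If $\sigma^2\ge CL^5\rho^{\beta L}$ for a sufficiently large $C$, then $\liminf_n\,[R_n(N,N)-R_n(N,M)]\ge c\sigma^2$.*

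*Proof.* Since $\tau_k\to\gamma\le\rho<1$, the kernel of $I-T$ contains only polynomials. The first claim follows from (3) and Theorem 1(a). For the second, use (3), the bound $R_n(N,N)\ge c\sigma^2$, and the bias estimate (15) in Appendix D. ∎

## 5 Conclusion

For wide ReLU DEQs, the number of iterations at inference acts as a smoothing parameter that can be chosen after training. Keeping it equal to the training count preserves everything the network has learned, including label noise. The training loss and the test risk can therefore move in opposite directions.

The results concern fixed-point iteration, fixed input dimension and the kernel regime, with the width sent to infinity first. We give no quantitative bound on the width and report no experiments. It remains open whether the effect persists with feature learning or with Broyden and Anderson solvers.

## A The kernels and the proof of Proposition 1

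For standard Gaussians $G,G'$ with correlation $u$, the arc-cosine formulas (Cho and Saul, 2009) give
$$
\kappa_0(u)=\mathbb E\,\varphi'(G)\varphi'(G')=1-\frac{\arccos u}{\pi},\qquad
\kappa_1(u)=\mathbb E\,\varphi(G)\varphi(G')=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.
$$
Both are power series with nonnegative coefficients summing to one, and $\kappa_1'=\kappa_0$.

Let $v=\langle\bar x,\bar x'\rangle\in[0,1]$ and $q_t=1-\rho^t$. For $t,t'\ge1$, define functions of $v$ by
$$
V_{t,t'}=(1-\rho)v+\rho S_{t-1,t'-1},\qquad A_{t,t'}=\frac{V_{t,t'}}{\sqrt{q_tq_{t'}}},\qquad S_{t,t'}=\sqrt{q_tq_{t'}}\,\kappa_1(A_{t,t'}). \tag{4}
$$
Here $S=0$ when one of its indices is zero. One index may be infinite, with $\infty-1=\infty$.

For unrolling, set $t_i=N-i$ and $J=N-1$. For the IFT rule, set $t_i=N$. The kernel is
$$
K_M=S_{M,N}+\sum_{j=0}^{\min(M-1,J)}\rho^j\,V_{M-j,\,t_{j+1}+1}\prod_{i=0}^{j}\kappa_0(A_{M-i,\,t_i}). \tag{5}
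$$
It depends on $N$ and on the rule, although the notation omits them.

In the proof below the data are fixed, and $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ in probability. Steps 1–3 assume that $M$ and $J$ are finite.

**Step 1: initialization.** Consider one copy of the network. Define
$$u_0=a,\qquad b_j=\varphi'(z_{t_j})\odot u_j,\qquad u_{j+1}=\sqrt{\rho/m}\,W^\top b_j.$$
For either rule, the components of $P$ along $(a,W,U)$ are
$$
\frac{\varphi(z_{t_0})}{\sqrt m},\qquad\frac{\sqrt\rho}{m}\sum_{j\le J}b_j\varphi(z_{t_{j+1}})^\top,\qquad\sqrt{\frac{1-\rho}{m}}\sum_{j\le J}b_j\bar x^\top. \tag{6}
$$
The backpropagated gradient $G_M=\nabla_\theta o_M$ has the same form, with $t_i=M-i$ and $J=M-1$.

We use the master theorem of Yang (2020) for backpropagation-like programs. It applies to a finite computation made of polynomially bounded coordinatewise maps and multiplications by a Gaussian matrix $W/\sqrt m$ or its transpose. The vectors multiplied by $W$ must be even in an independent centered Gaussian vector $a$, and those multiplied by $W^\top$ must be odd in $a$. The theorem states that coordinate averages of polynomially bounded functions converge almost surely to expectations computed by the following rules:

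- The products $Wh/\sqrt m$ become jointly centered Gaussian, with covariances $\lim\langle h,h'\rangle/m$. The same holds for the products with $W^\top/\sqrt m$.
- These two families and the family of initial vectors are mutually independent.

Our forward vectors do not involve $a$, and our backward vectors are linear in $a$, so the theorem applies. The coordinates of $z_t(x)$ and $z_{t'}(x')$ have limiting variances $q_t,q_{t'}$ and covariance $V_{t,t'}$. In the limit, the $u_j$ are Gaussian and independent of them.

Let $b_j$ belong to $G_M(x)$ and $b'_{j'}$ to $P(x')$. Induction on $\min(j,j')$ gives
$$
\frac{\langle b_j,b'_{j'}\rangle}{m}\longrightarrow\mathbf 1_{j=j'}\,\rho^j\prod_{i\le j}\kappa_0(A_{M-i,t_i}).
$$
Terms with $j\ne j'$ vanish because $u_0$ is independent of the other $u_j$ in the limit. By (6),
$$\langle G_M(x;\theta_0),P(x';\theta_0)\rangle\longrightarrow K_M(x,x').$$
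Mirroring leaves this inner product unchanged.

**Step 2: stability.** Fix $x$ and a Euclidean ball of constant radius around $\theta_0$. The operator norms of $a,W,U$ are $O(\sqrt m)$. By induction on $t$, uniformly on the ball,
$$\|z_t(\theta)\|=O(\sqrt m),\qquad\|z_t(\theta)-z_t(\theta_0)\|=O(1).$$
For any $\delta>0$, a gate can change only if its initial pre-activation is at most $\delta$ in absolute value, or if that pre-activation moves by more than $\delta$. For $t\ge1$, the fraction of such gates is at most $C\delta+o(1)+O(1)/(m\delta^2)$. Hence only $o(m)$ gates change.

By Step 1, the empirical fourth moments of the initial $u_j$ are bounded. By Cauchy–Schwarz, their restrictions to any $o(m)$ coordinates have norm $o(\sqrt m)$. Induction on $j$ then gives $\|b_j(\theta)-b_j(\theta_0)\|=o(\sqrt m)$. So $P$ and $G_M$ vary by $o(1)$ on the ball.

Along a segment in parameter space, $o_M$ is continuous and piecewise polynomial. Backpropagation gives its derivative except at finitely many points. Therefore, uniformly on the ball,
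$$
o_M(x;\theta')-o_M(x;\theta)=\langle G_M(x;\theta_0),\theta'-\theta\rangle+o(1)\|\theta'-\theta\|. \tag{7}
$$

**Step 3: dynamics.** The matrix $\mathbf K=K_N(X,X)$ is symmetric, because (5) depends only on $v$. It is positive definite, because all $\lambda_k[K_N]$ are positive; Appendix B proves this from (5) alone. Also $\eta\|\mathbf K\|\le\eta nK_N(1)\le1$.

Let $r^k$ be the vector of residuals after $k$ updates, so $r^0=-y$. While the parameters stay in the ball, (7) gives
$$r^{k+1}=(I-\eta\mathbf K)r^k+o(1)\|r^k\|,$$
uniformly in $k$. The residuals thus decay geometrically. For large $m$, the length of the parameter path is bounded by a constant independent of the radius. Taking a larger radius keeps all iterates in the ball, and they converge to an interpolating $\hat\theta$.

Summing the recursion gives $-\eta\sum_kr^k=\mathbf K^{-1}y+o(1)$. The total displacement of the parameters is therefore $\sum_i(\mathbf K^{-1}y)_iP(x_i)+o(1)$, with $P$ evaluated at initialization. Since $F_M$ vanishes at initialization, (7) yields $F_M(x;\hat\theta)\to f_M(x)$ in probability for each $x$.

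On an event of probability tending to one, $G_M$ is bounded on the ball uniformly in $x$, and hence so is $F_M$. Fubini's theorem and dominated convergence give convergence in $L^2$.

**Step 4: infinite $J$ or $M$.** Let $\rho<1/8$. At initialization $\|W\|/\sqrt m\to2$. So, with probability tending to one, $g$ is a contraction throughout the ball, with a fixed factor $\vartheta<1$. Then $\|b_j\|\le C\vartheta^j\sqrt m$. The sums (6) can be cut at a fixed $j_0$ with error $O(\vartheta^{j_0})$, uniformly in $m$ and $M$. This extends Steps 1–3 to $J=\infty$.

For $M'\ge M>j_0$ and $j\le j_0+1$, contraction also gives
$$\|z_{M'-j}(\theta)-z_{M-j}(\theta_0)\|\le O(1)+C\vartheta^{M-j_0}\sqrt m .$$
Repeat the count of gates in Step 2 with this bound. Its constants do not depend on $M$, since the limiting variances of the $z_t$, $t\ge1$, are at least $1-\rho$ and those of the $u_j$ are at most $1$. Letting $M\to\infty$, then $\delta\to0$, then $j_0\to\infty$, we obtain
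$$\sup_{M'\ge M}\sup_\theta\|G_{M'}(x;\theta)-G_M(x;\theta_0)\|\le e_M+o(1),\qquad e_M\to0 .$$
Thus $F_{M'}(x;\hat\theta)=f_M(x)+O(e_M)+o(1)$ for all $M'\ge M$, and hence for $M'=\infty$. Finally, $K_M\to K_\infty$ pointwise by (4) and (5), so $f_M\to f_\infty$. The uniform bound of Step 3 is independent of $M$ here, which again gives convergence in $L^2$. ∎

## B Proof of Theorem 2

For a power series $\Psi=\sum_l\psi_lv^l$, write $|\Psi|_u=\sum_l|\psi_l|u^l$. This is submultiplicative. If $\Psi,\Psi'$ have nonnegative coefficients with sum at most one, then telescoping their powers gives, for $i\in\{0,1\}$ and $u\le 1$,
$$
|\kappa_i(\Psi)-\kappa_i(\Psi')|_u\le\kappa_i'\big(\max(\Psi(u),\Psi'(u))\big)\,|\Psi-\Psi'|_u, \tag{8}
$$
whenever the derivative is finite. By (4), each $A_{t,t'}$ has nonnegative coefficients. Their sum is at most one, because $A_{t,t'}(1)$ is a correlation. Moreover $A_{t,t}(1)=1$.

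**Lemma B.1 (Correlations across iterations).**

1. *On $[0,1]$, $A_{t,t'}$ is $1$-Lipschitz and $A_{t,t'}(u)\le1-(1-\rho)(1-u)$. Also $A_{t,t}'(1)=1$.*
2. *If all four indices are at least $\ell\ge1$, then $|A_{t,t'}-A_{\tilde t,\tilde t'}|_1\le C\ell\rho^\ell$. The same holds for $V$ and $S$.*
3. *There is $c_0\in(0,1]$ such that $1-A_{t,t'}(1)\ge c_0\rho^{\min(t,t')}$ whenever $t\neq t'$.*
4. *Let $r_*=1+c_0\rho^{L+1}$. If $t\ne t'$ and $\min(t,t')\le L+1$, then the series $A_{t,t'}$ converges on $[0,r_*]$, where it is $1$-Lipschitz and at most $1$.*

*Proof.* (1) If $\min(t,t')=1$, then $V'_{t,t'}=1-\rho$. Otherwise,
$$V'_{t,t'}=1-\rho+\rho\,\kappa_0(A_{t-1,t'-1})\,V'_{t-1,t'-1}.$$
By induction, $V'_{t,t'}\le q_{\min(t,t')}\le\sqrt{q_tq_{t'}}$, with equality at $v=1$ when $t=t'$. The upper bound on $A_{t,t'}(u)$ holds because the coefficient of $v$ is at least $1-\rho$.

(2) Let $D_\ell$ be the supremum of the differences in question, so $D_1\le2$. If $t,t'\ge\ell\ge2$, then $A_{t,t'}$ is within $2\rho^\ell$ of $(1-\rho)v+\rho\kappa_1(A_{t-1,t'-1})$ in $|\cdot|_1$. By (8) and $\kappa_1'\le1$, we get $D_\ell\le\rho D_{\ell-1}+4\rho^\ell$. This gives the bound for $A$. The bounds for $V$ and $S$ follow from (4).

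(3) Put $E_{t,t'}=\sqrt{q_tq_{t'}}\,(1-A_{t,t'}(1))$. If $t>t'=1$, then $E_{t,1}\ge(1-\rho)(\sqrt{1+\rho}-1)$. For $t,t'\ge2$, Cauchy–Schwarz gives
$$\sqrt{q_tq_{t'}}\ge1-\rho+\rho\sqrt{q_{t-1}q_{t'-1}}.$$
Convexity gives $1-\kappa_1(u)\ge\kappa_0(u)(1-u)$. Together, these yield
$$E_{t,t'}\ge\rho\,\kappa_0\big(A_{t-1,t'-1}(1)\big)\,E_{t-1,t'-1}.$$
Compare with a diagonal pair using (2). A factor $\kappa_0$ whose smaller index is $\ell$ is then at least $\max\{1/2,\,1-C\sqrt{\ell\rho^\ell}\}$. The product of these numbers over all $\ell\ge1$ is positive, which proves the claim.

(4) Use induction on $\min(t,t')$. If $A_{t-1,t'-1}\le1$ on $[0,r_*]$, then its composition with $\kappa_1$ converges there, and the derivative bound in (1) remains valid. The same conclusion is immediate when $\min(t,t')=1$. By (3), $A_{t,t'}(r_*)\le A_{t,t'}(1)+c_0\rho^{L+1}\le1$. ∎

**Lemma B.2 (From power series to eigenvalues).** *Let $|\Psi|_1<\infty$.*

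1. *Suppose $\psi_l\ge0$ and, for some $r\in[1,2]$, that $\Psi(r)\le w$ and $\Psi(r)-\Psi(ru)\le w\sqrt{1-u}$ for $u\in[0,1]$. Then*
$$0\le\lambda_k[\Psi]\le Cw(k+1)^{-d-1}e^{-ck\sqrt{r-1}}.$$
2. *If the hypotheses of (1) hold with $r=1$ and $w\le C$, and $\Psi(1)-\Psi(u)\ge c\sqrt{1-u}$, then $\lambda_k[\Psi]\ge c(k+1)^{-d-1}$.*
3. *If $|\Psi|_u\le w(1-u)^{-1/2}$ for all $u\in[0,1)$, then $|\lambda_k[\Psi]|\le Cw(k+1)^{1-d}$.*
4. *If the hypotheses of (1) hold with $r=1$, and $\Psi(1)-\Psi(u)=(\alpha+o(1))\sqrt{1-u}$ as $u\to1$, then $k^{d+1}\lambda_k[\Psi]\to C_d\,\alpha$. Here $C_d>0$ depends only on $d$.*

*Proof.* The Funk–Hecke and Rodrigues formulas give the classical eigenvalues of $v^l$. They vanish for $k>l$, and otherwise equal
$$
\mu_{k,l}=\frac{\Gamma(l+d/2)\,\Gamma(d)}{\Gamma(d/2)\,\Gamma(l+d)}\prod_{j=0}^{k-1}\frac{l-j}{l+j+d}.
$$
Hence $0\le\mu_{k,l}\le C(l+1)^{-d/2}e^{-k^2/(2l+d)}$. For $l\ge(k+1)^2$, we also have $\mu_{k,l}\ge c(l+1)^{-d/2}$.

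For $R=1,2,4,\dots$, let $w_R=\sum_{R\le l+1<2R}|\psi_l|$. Then
$$
|\lambda_k[\Psi]|\le C\sum_Rw_R\,R^{-d/2}e^{-ck^2/R}. \tag{9}
$$
We also use that $\sum_RR^{-b}e^{-ck^2/R}\le C_b(k+1)^{-2b}$ for each $b>0$.

(1) Taking $u=1-1/R$ in the hypothesis gives $w_R\le CwR^{-1/2}r^{-R}$. For $R=1$ this follows from $\Psi(r)\le w$. Insert this bound in (9). Half of the exponent $k^2/R$, together with $R(r-1)$, is at least $ck\sqrt{r-1}$. Sum over $R$ using the other half.

(2) For $R\ge1$, the lower bound implies $\sum_l\psi_l\min(1,l/R)\ge cR^{-1/2}$. By the block bounds in (1), the indices outside $[R/B,BR]$ contribute at most $C(BR)^{-1/2}$ to this sum. For a large constant $B$, the indices inside this interval therefore have total mass at least $cR^{-1/2}$. Take $R=B(k+1)^2$ and use the lower bound on $\mu_{k,l}$.

(3) Taking $u=1-1/(2R)$ gives $w_R\le Cw\sqrt R$. Apply (9) with $b=(d-1)/2>0$.

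(4) The series $(\Psi(1)-\Psi(u))/(1-u)$ has the nonincreasing coefficients $\sum_{l>R}\psi_l$, $R=0,1,\dots$. By Karamata's Tauberian theorem (Feller, 1971, §XIII.5), they equal $(\alpha+o(1))(\pi R)^{-1/2}$. For $\alpha=0$ this follows directly from monotonicity.

So the measures $k\sum_l\psi_l\delta_{l/k^2}$ converge vaguely on $(0,\infty)$ to $\alpha(2\sqrt\pi)^{-1}u^{-3/2}du$. For $u=l/k^2$ in a compact subset of $(0,\infty)$, $k^d\mu_{k,l}$ converges uniformly to a positive constant times $u^{-d/2}e^{-1/u}$. By (9), the contribution of the remaining indices to $k^{d+1}\lambda_k[\Psi]$ is uniformly small when the compact set is large. The claim follows. ∎

**Proof of Theorem 2.** *Eigenvalues of $K_N$.* The $j$-th term of (5) is $\rho^j$ times a product of $j+2$ series with nonnegative coefficients. On $[0,1]$, each factor takes values in $[0,1]$ and is $\tfrac12$-Hölder with an absolute constant. So this term satisfies Lemma B.2(1) with $r=1$ and $w=C(j+2)\rho^j$. The term $S_{M,N}$ does so with $w=C$. Summing gives the upper bound on $\lambda_k[K_N]$.

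All terms are nondecreasing. Keeping only $j=0$ gives
$$K_N(1)-K_N(u)\ge(1-\rho)\big(1-\kappa_0(A_{N,N}(u))\big)\ge c\sqrt{1-u}.$$
The lower bound now follows from Lemma B.2(2).

*High frequencies.* Let $M\ne N$. Every pair of indices in (5) has minimum at most $L+1$. If a term contains no pair of equal indices, Lemma B.1(4) lets us apply Lemma B.2(1) to it with $r=r_*$. These terms contribute at most $C(k+1)^{-d-1}e^{-ck\rho^{L/2}}$ to $\lambda_k[K_M]$.

Equal indices occur only for the IFT rule with $N<M<\infty$, in terms with $\Delta N-1\le j\le J$. For these we use $r=1$. Their constants $w$ sum to at most $C\bar\gamma$. This proves the second bound in (2).

In particular, $T$ has operator norm at most $C$ on $L^2$. Comparing harmonic expansions gives $K_M(\cdot,x')=TK_N(\cdot,x')$, so (1) implies $f_M=Tf_N$.

*Low frequencies.* Compare $K_M$ and $K_N$ term by term in $|\cdot|_u$, for $u<1$. The terms with $j\ge L$ have total norm at most $C\rho^L$. The terms $S_{M,N}$ and $S_{N,N}$ differ by at most $CL\rho^L$.

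For $j<L$, use (8) and Lemma B.1(1)–(2). The $i$-th factors $\kappa_0$ differ by at most $CL\rho^{L-i}(1-u)^{-1/2}$, and the factors $V$ differ by at most $CL\rho^{L-j}$. All factors have norm at most one. Telescoping the product and multiplying by $\rho^j$ bounds the difference of the $j$-th terms by $CL\rho^L(1-u)^{-1/2}$. Therefore
$$|K_M-K_N|_u\le CL^2\rho^L(1-u)^{-1/2}.$$
Apply Lemma B.2(3) and divide by $\lambda_k[K_N]$ to obtain the first bound in (2). ∎

**The limit of $\tau_k$.** If $\bar\gamma=0$, then $\tau_k\to0$ by (2). It remains to treat the IFT rule with finite $M\ge N$. The sum (5) is then finite. All its factors are Lipschitz near $v=1$, except
$$\kappa_0(A_{N,N}(v))=1-\big(\sqrt2/\pi+o(1)\big)\sqrt{1-v}.$$
This factor appears exactly once in each term with $j\ge\Delta N$, and in no other term. Define
$$
Z_{J'}=\sum_{j=0}^{\min(N-1,J')}\rho^jV_{N-j,N+1}(1)\prod_{i=1}^j\kappa_0(A_{N-i,N}(1)),
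$$
which is zero for $J'<0$. Applying Lemma B.2(4) to $K_M$ and to $K_N$ gives
$$
\gamma=\lim_k\tau_k=\rho^{\Delta N}\,\frac{Z_{J-\Delta N}}{Z_J}\prod_{t=N+1}^{M}\kappa_0(A_{t,N}(1)). \tag{10}
$$
Each factor $\kappa_0$ lies in $[1/2,1]$. For $J'\ge0$, $Z_{J'}$ is nondecreasing in $J'$ and lies in $[1-\rho,(1-\rho)^{-1}]$. This proves the statements about $\gamma$ in Theorem 3.

## C Interpolation of noise at random points

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_N$. By Theorem 2, it is the Sobolev space $H^s(\mathbb S^d)$ with
$$s=(d+1)/2,$$
and the two norms are equivalent with constants $c,C$.

For a finite set $X$, let $\chi_i$ be the function of least $\mathcal H$-norm that equals $1$ at $x_i$ and $0$ at the other points. Then $f_N=\sum_iy_i\chi_i$. We write $I_Xu=\sum_iu(x_i)\chi_i$. On $\mathcal H$, this operator is an orthogonal projection. We also use the following notation:

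- $\delta_X(x)$ is the geodesic distance from $x$ to $X$, and $h=\max_x\delta_X(x)$.
- $\delta_i$ is the distance from $x_i$ to the other points of $X$.
- $\nu$ is the largest number of points of $X$ in a closed ball of radius $2h$.

**Lemma C.1.** *For $u\in\mathcal H$ and $y\in\mathbb R^{|X|}$:*

1. $\|u\|^2\le C\big(h^d\sum_iu(x_i)^2+h^{2s}\|u\|_{\mathcal H}^2\big)$.
2. *If $u$ vanishes on $X$, then* $\int u^2/\delta_X^2\le C\nu h^{2s-2}\|u\|_{\mathcal H}^2$.
3. $\|\sum_iy_i\chi_i\|^2_{\mathcal H}\le C\sum_iy_i^2/\delta_i$.

Part 1 is a sampling inequality of the type proved by Narcowich et al. (2005). We include a proof because it also gives part 2.

*Proof.* For $0<r\le2\pi$, set
$$
\omega_ru(x)=\sup_{w\ne w'\in B(x,r)}\Big(\frac{r}{\operatorname{dist}(w,w')}\Big)^{1/4}|u(w)-u(w')|.
$$
Let $Q$ be a polynomial of degree at most $k$, where $k\ge1$. Sobolev embedding on a ball of radius $1/k$ gives
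$$|Q(w)|^2\le Ck^d\sum_{j\le d}k^{-2j}\int_{B(w,1/k)}|\nabla^jQ|^2 .$$
Take the supremum over $w\in B(x,2r)$, integrate in $x$, and use $\|\nabla^jQ\|\le Ck^j\|Q\|$. This shows that $x\mapsto\sup_{B(x,2r)}|Q|$ has $L^2$ norm at most $C(1+kr)^{d/2}\|Q\|$. The same argument applies to $|\nabla Q|/k$. Bounding increments by the values or by the gradient, and using $\min(1,t)\le t^{1/4}$, we get
$$\|\omega_rQ\|\le C(kr)^{1/4}(1+kr)^{d/2}\|Q\|.$$
For constant $Q$ the left side is zero.

Given $e\in(0,1]$, split $u$ into its harmonics of degree at most $e/r$ and the dyadic blocks above that degree. Since $s>d/2+1/4$, the bounds for the blocks are summable, and
$$
\|\omega_ru\|\le C\big(e^{1/4}\|u\|+e^{-s}r^s\|u\|_{\mathcal H}\big). \tag{11}
$$

(1) If $x_i$ is nearest to $x$, then $|u(x)|\le|u(x_i)|+\omega_hu(x)$. Each Voronoi cell has measure at most $Ch^d$. Integrate, apply (11), and take $e$ to be a small constant so that the term in $\|u\|$ is absorbed on the left.

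(2) For every $w\in B(x,h)$, we have $|u(x)|\le(\delta_X(x)/h)^{1/4}\omega_{2h}u(w)$. Averaging over $w$ gives
$$
\int\frac{u^2}{\delta_X^2}\le Ch^{-d-1/2}\int(\omega_{2h}u(w))^2\int_{B(w,h)}\delta_X(x)^{-3/2}\,dx\,dw .
$$
At most $\nu$ points of $X$ can be nearest to a point of $B(w,h)$. Since $d\ge2$, the inner integral is at most $C\nu h^{d-3/2}$. By (11) and part 1, $\|\omega_{2h}u\|\le Ch^s\|u\|_{\mathcal H}$, which concludes.

(3) Let $\phi_i$ be a rescaled smooth bump with $\phi_i(x_i)=1$, supported inside the open ball of radius $\delta_i/2$. The supports are disjoint. For $j=0$ and $j=d+1=2s$, it follows that
$$\Big\|\sum_iy_i\phi_i\Big\|_{H^j}^2\le C\sum_iy_i^2\delta_i^{d-2j}.$$
Interpolating this linear map between the two pairs of Hilbert spaces gives the same bound for $j=s$, where $d-2s=-1$. The minimum-norm interpolant has no larger $\mathcal H$-norm than $\sum_iy_i\phi_i$. ∎

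**Random inputs.** Consider $n$ or $n-1$ inputs drawn as in Assumption 2. A covering argument and Chernoff's bound show that, with probability at least $1-Cn^{-5}$, we have $h\le C(\log n/n)^{1/d}$ and $\nu\le C\log n$. We always have $h\le\pi$ and $\nu\le n$. Hence
$$
\mathbb E\,h^b\le C(\log n/n)^{b/d}\quad(0\le b\le2d),\qquad\mathbb E\,\nu h^{2d}\le C(\log n)^3/n^2. \tag{12}
$$
Let $X'=X\setminus\{x_1\}$. Then $\mathbb P(\delta_1\le t\mid X')\le Cnt^d$. Since $d\ge2$, this gives $\mathbb E[1/\delta_1\mid X']\le Cn^{1/d}$. Also $h(X)\le h(X')$. Setting $\Gamma_i=h^d+h^{2s}/\delta_i$, parts 1 and 3 of Lemma C.1 therefore give
$$
\Big\|\sum_iy_i\chi_i\Big\|^2\le C\sum_iy_i^2\,\Gamma_i,\qquad\mathbb E\sum_i\Gamma_i\le C(\log n)^2. \tag{13}
$$

The next lemma is the main statistical estimate. Its proof combines the leave-one-out identity for kernel interpolation (Rippa, 1999), a duality argument (Schaback, 1999), and Lemma C.1(2).

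**Lemma C.2 (No direction carries much noise).** *For every fixed $Y\in L^2$,*
$$
\mathbb E\sum_{i=1}^n\langle Y,\chi_i\rangle^2\le C\,\frac{(\log n)^3}{n}\,\|Y\|^2 .
$$

*Proof.* Condition on $X'$, and let $h$ and $\nu$ refer to $X'$. Let $\mathcal H_0\subset\mathcal H$ be the subspace of functions that vanish on $X'$. Let $u\in\mathcal H_0$ represent the functional $\langle Y,\cdot\rangle$ on $\mathcal H_0$. This function does not depend on $x_1$. By Lemma C.1(1),
$$\|u\|_{\mathcal H}^2=\langle Y,u\rangle\le Ch^s\|Y\|\,\|u\|_{\mathcal H},\qquad\text{so}\qquad\|u\|_{\mathcal H}\le Ch^s\|Y\|.$$
The function $\chi_1$ is the element of $\mathcal H_0$ of least norm with value $1$ at $x_1$. So $\chi_1/\|\chi_1\|_{\mathcal H}^2$ represents evaluation at $x_1$ on $\mathcal H_0$. By Lemma C.1(3),
$$
|\langle Y,\chi_1\rangle|=|\langle u,\chi_1\rangle_{\mathcal H}|=|u(x_1)|\,\|\chi_1\|_{\mathcal H}^2\le C\,\frac{|u(x_1)|}{\delta_{X'}(x_1)} .
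$$
Integrate the square over $x_1$ and apply Lemma C.1(2):
$$
\mathbb E\big[\langle Y,\chi_1\rangle^2\mid X'\big]\le C\nu h^{4s-2}\|Y\|^2=C\nu h^{2d}\|Y\|^2 .
$$
Now use (12) and sum over the $n$ exchangeable indices. ∎

**Lemma C.3.** *We have*
$$\mathbb E\sum_i\|\chi_i\|^2\ge c,\qquad\mathbb E\|I_Xf^\star-f^\star\|^2\le C(\log n)^3\varepsilon_n.$$

*Proof.* The space of harmonics of degree $j$ has dimension at most $C(j+1)^{d-1}$. Splitting at degree $k\ge1$, the addition theorem and Cauchy–Schwarz give
$$\|u\|_\infty\le C\big(k^{d/2}\|u\|+k^{-1/2}\|u\|_{\mathcal H}\big).$$
Apply this to $\chi_i$, which has $\chi_i(x_i)=1$ and $\|\chi_i\|_{\mathcal H}\le C\delta_i^{-1/2}$. Taking $k$ to be a large constant multiple of $1/\delta_i$ gives $\|\chi_i\|^2\ge c\delta_i^d$. Since $\delta_i\ge cn^{-1/d}$ with probability at least $1/2$, the first claim follows.

For the second, take $k=\lceil n^{1/d}\rceil$ and $u=f^\star-Q_k$. By (13),
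$$\mathbb E\|I_Xu-u\|^2\le C(\log n)^2k^{-2\beta}.$$
For $j\le k$, the part of $Q_k$ of degree above $j$ has norm at most $\|Q_k-Q_j\|\le2(j+1)^{-\beta}$. Summing over dyadic blocks gives $\|Q_k\|_{\mathcal H}^2\le Ck^{2(s-\beta)_+}\log n$. By Lemma C.1(1) and (12),
$$\mathbb E\|I_XQ_k-Q_k\|^2\le C\,\mathbb E h^{2s}\,\|Q_k\|_{\mathcal H}^2\le C(\log n)^3\,n^{-2\min(\beta,s)/d}.$$
Since $2s/d>1$, both bounds are at most $C(\log n)^3\varepsilon_n$. ∎

## D Proofs of Theorems 1 and 3

The noise is centered and independent of the inputs, and $f_M=Tf_N$. Therefore
$$
R_n(N,M)=\mathbb E\|TI_Xf^\star-f^\star\|_p^2+\sigma^2\mathcal V_M,\qquad\mathcal V_M=\mathbb E\sum_i\|T\chi_i\|_p^2, \tag{14}
$$
where $T=I$ if $M=N$. The norms $\|\cdot\|$ and $\|\cdot\|_p$ are equivalent.

**Theorem 1(a).** Lemma C.3 and (13) give $c\le\mathcal V_N\le C(\log n)^2$. Lemma C.3 also bounds the first term of (14).

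**Theorem 1(b).** For dyadic $R$, the harmonics of $f^\star$ with $R\le k+1<2R$ have squared norm at most $CR^{-2\beta}$. By (2),
$$
\|(I-T)f^\star\|^2\le CL^4\sum_R\min(1,\rho^LR^2)^2R^{-2\beta}\le CL^5\rho^{\beta L}. \tag{15}
$$
Indeed, there are at most $CL$ terms with $R\le\rho^{-L/2}$, and each is at most $\rho^{\beta L}$ because $\beta\le2$. The remaining terms form a geometric series. Since $T$ is bounded, Lemma C.3 shows that the first term of (14) is at most $CL^5\rho^{\beta L}+C(\log n)^3\varepsilon_n$.

For the variance, expand in an orthonormal basis $(Y_{k,j})$ of spherical harmonics. By (2), (13) and Lemma C.2,
$$
\begin{aligned}
\mathcal V_M&\le C\bar\gamma^2\,\mathbb E\sum_i\|\chi_i\|^2+C\sum_{k,j}e^{-ck\rho^{L/2}}\,\mathbb E\sum_i\langle Y_{k,j},\chi_i\rangle^2\\
&\le C\bar\gamma^2(\log n)^2+C\,\frac{(\log n)^3}{n}\sum_k(k+1)^{d-1}e^{-ck\rho^{L/2}} .
\end{aligned}
$$
The last sum is at most $C\rho^{-dL/2}$.

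**Theorem 1(c).** The $\tau_k$ are bounded, so (2) gives $(1-\tau_k)^2\le CL^2\rho^L(k+1)^2$. Since $s\ge1$,
$$(k+1)^2\le n^{2/d}\big(1+n^{-2s/d}(k+1)^{2s}\big).$$
It follows that
$$
\|f_M-f_N\|^2\le CL^2\rho^Ln^{2/d}\big(\|f_N\|^2+n^{-2s/d}\|f_N\|_{\mathcal H}^2\big).
$$
We have $\mathbb E[y_i^2\mid X]\le1+\sigma^2$. By (13), $\mathbb E\|f_N\|^2\le C(1+\sigma^2)(\log n)^2$. By Lemma C.1(3), $\mathbb E\|f_N\|_{\mathcal H}^2\le C(1+\sigma^2)n^{1+1/d}$. As $1+1/d=2s/d$, the claim follows. ∎

**Theorem 3.** The limit $\gamma$ was computed in Appendix B. By Lemma C.3, the first term of (14) tends to $\|(I-T)f^\star\|_p^2$, and $R_n(N,N)=\sigma^2\mathcal V_N+o(1)$. It remains to show that $\mathcal V_M/\mathcal V_N\to\gamma^2$.

Given $\epsilon>0$, choose $k_0$ with $|\tau_k-\gamma|\le\epsilon$ for $k>k_0$. Apply Lemma C.2 to the finitely many harmonics of degree at most $k_0$. With the triangle inequality, this gives
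$$
\big(\sqrt{\mathcal V_M}-\gamma\sqrt{\mathcal V_N}\big)^2\le\mathbb E\sum_i\|(T-\gamma I)\chi_i\|_p^2\le C\epsilon^2\mathcal V_N+C(k_0+1)^d\,\frac{(\log n)^3}{n}.
$$
Divide by $\mathcal V_N\ge c$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

## E Extended related works

**Iterations at test time.** The closest work is Ramzi et al. (2023), whose question we take up. Anil et al. (2022) report gains from extra iterations on harder instances, outside the training distribution. Liu et al. (2025) relate the number of iterations to expressive power. The gain proved here occurs in distribution and comes from a reduction of variance. A recent preprint (arXiv:2612.33405) shows that extra loops can destroy benign overfitting in looped transformers, through the spectrum of a learned preconditioner. That is an effect in the opposite direction, in a different model.

**Wide implicit networks.** Gao et al. (2021) and Ling et al. (2022) prove convergence of gradient descent with exact equilibria, and Feng and Kolter (2023) derive the corresponding tangent kernel. Alemohammad et al. (2021) compute tangent kernels of recurrent networks, including for sequences of different lengths. Eilers et al. (2024) use kernels that pair a true gradient with a surrogate one. Appendix A applies these established ideas through the formalism of Yang (2020). The new steps are the spectral comparison of $K_M$ with $K_N$ and its consequences for the test risk.

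**Kernel interpolation.** The eigenvalue decay of ReLU tangent kernels, and its link to their singularity on the diagonal, are due to Bietti and Bach (2021) and Chen and Xu (2021). The lower bound in Theorem 1(a) is a version, uniform in $N$, of the inconsistency results cited in Section 2. Haas et al. (2023) obtain consistent interpolation by adding a small oscillating term to the activation, which separates signal from noise by design. In our setting, the activation is the ordinary ReLU, and the separation comes from running the trained solver for a different number of steps.
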